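# NON MONOTONE MULTILINE SEARCH IN RANDOM ORDER: EXACT THRESHOLDS FOR CONVERGENCE TO REGIONAL MINIMA

Claude

*Autonomous unpublished manuscript*

**Abstract** We study García-Palomares's non monotone MultiLine Search along the $2n$ coordinate directions of $\mathbb R^n$, $n\ge2$, tested in random order. With stepsize $\tau$, the upper bound on function values is lowered by $c\tau^p$ after a success and raised by a random fraction of $\kappa\tau^a$ after a failure. Let $0<\alpha\le2$. The iterates almost surely approach a regional minimum, for all initial data and all functions of local Hölder class $\alpha$ with bounded sublevel sets, if and only if $a<\alpha$ and $p\ge2+a+2(n-1)a/\alpha$. For the semialgebraic functions of this class, with $\alpha$ rational, the exact conditions are $a<\alpha$ and $p\ge2+a+(n-1)a/\alpha$. In that case all accumulation points are local minimizers.

**keywords:** Non Monotone, MultiLine Search, Regional Minimum, Random Walk.

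## 1. Introduction

We consider the minimization of a continuous function $f:\mathbb R^n\to\mathbb R$ using function values alone. A monotone algorithm with fixed search directions may stop at a point that is not a minimizer. For instance, $u^2+v^2-4uv+(u^2+v^2)^2$ increases along both axes from its saddle point at the origin. Non monotone algorithms, as proposed by Grippo, Lampariello and Lucidi [12], are allowed to leave such points. We ask when they are certain to do so.

García-Palomares [9] keeps an upper bound $\varphi_i\ge f(x_i)$ and accepts a step of length $\tau_i$ along $d$ if

$$f(x_i+\tau_id)\le\varphi_i-\phi(\tau_i),\qquad \phi(\tau)=o(\tau).\tag{1}$$

His MultiLine Search (MLS) tests finitely many directions. If all fail, $x_i$ is *blocked* and the stepsize is reduced. The main result [9, Theorem 6] assumes, among other things, that $f$ is strictly differentiable and that the bounds decrease sufficiently. It yields a *subsequence* converging to a *first order* stationary point.

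For smooth functions, Ding, Tran and Vicente [6] have recently proved first order complexity bounds for non monotone direct search. With finitely many directions, Abramson [1] obtains second order conditions along those directions. The stronger conclusions that we know for direct search use richer sets of trial points:

- Audet and Dennis [3] obtain Clarke stationarity with asymptotically dense directions, and García-Palomares [10] does so with random directions.
- Greenstein and Hallak [11] obtain directional stationarity from an extra trial step, whose direction and length are drawn from fixed distributions.
- Audet, Bouchet and Bourdin [2] obtain local minimizers, even for a class of discontinuous functions, from trial points that become dense in a ball of fixed radius.

This paper uses no trial points other than $x_i\pm\tau_ie_j$, where $\tau_i\to0$. A *regional minimum*, a term from mathematical morphology, is a connected component of a set $\{f\le\bar f\}$ on which $f\equiv\bar f$. No path from it reaches a lower value without first climbing. For a simple rule for $\varphi_i$ and a random testing order, we determine exactly which parameters make the *whole* sequence approach a regional minimum almost surely. We do so for Hölder functions with bounded sublevel sets, and for the semialgebraic ones among them (Theorem 9).

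Under these conditions every accumulation point satisfies the Clarke, first order and second order conditions whenever they make sense. For semialgebraic $f$ the conclusion is stronger than local minimality, since it also excludes a plateau with a downhill exit, however narrow or distant. When $\nabla f$ is Hölder continuous, the parameters can be chosen to meet the requirements of [9] on $\phi$ and $\varphi_i$ (Remark 10).

The ingredients of the rule are known. Lowering a threshold after each accepted move is Dueck's great deluge heuristic [7], and summable tolerances appear in [5]. Our proofs treat the iterates as a random walk on a shrinking graph. Monotone vertex weights and exponentially weighted norms are standard tools for walks on changing graphs; see [4]. The use of a logarithm in Lemma 4 goes back to Nash [14].

Section 2 describes the algorithm and proves that our conditions are sufficient and then that they are necessary. Section 3 collects remarks on implementation and scope.

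Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, and $e_1,\dots,e_n$ are the coordinate vectors. We write $|V|$ for the cardinality of $V$, and $S^r$ for the set of points within distance $r$ of $S$. The letter $C$ denotes positive constants that may change from line to line and never depend on the iteration.

## 2. Non monotone algorithms

Table 1 describes the algorithm. All random choices are independent.

*Table 1.* **MultiLine Search in random order**

```
Parameters: 0 < μ < 1;  c, κ, a > 0;  p > 1
Initial data: x_1,  τ_1 > 0,  φ_1 ≥ f(x_1)
DO i = 1, 2, ...
   Test d ∈ {±e_1, ..., ±e_n} in uniformly random order
   IF f(x_i + τ_i d) ≤ φ_i − c τ_i^p for some d      take the first
      x_{i+1} = x_i + τ_i d;   τ_{i+1} = τ_i
      φ_{i+1} = φ_i − c τ_i^p
   ELSE                                              x_i is blocked
      x_{i+1} = x_i;           τ_{i+1} = μ τ_i
      Draw θ uniformly in [0,1]
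      φ_{i+1} = φ_i + θ κ τ_{i+1}^a
```

We use the following assumptions, in which $0<\alpha\le2$ and $1\le\nu\le n$.

**B1:** $f$ is continuous and its sublevel sets are bounded.

**B2:** $f$ is of local Hölder class $\alpha$. For $\alpha\le1$ this means $|f(x+h)-f(x)|\le L\|h\|^\alpha$. For $\alpha>1$ it means $f\in C^1$ and $|f(x+h)-f(x)-\nabla f(x)^Th|\le L\|h\|^\alpha$. The inequality is required on each bounded set, with $L$ depending on the set.

**B3($\nu$):** For every $\ell_0$ there is $B$ with the following property. Any two points in a component of $\{f<\ell\}$, $\ell\le\ell_0$, are joined in that component by a path which, for each $r\in(0,1]$, can be covered by $Br^{-\nu}$ balls of radius $r$.

B3($n$) follows from B1. If $f$ is also semialgebraic, then B3(1) holds. Indeed, two points in a component of a semialgebraic subset of a ball can be joined in it by a curve whose length is bounded in terms of the radius, the dimension, and the number and degrees of the defining polynomials [17, Chapter 4]. These data can be bounded independently of $\ell\le\ell_0$.

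Put

$$p_\nu=2+a+(n+\nu-2)\,a/\alpha .$$

We call the algorithm *reliable on $f$* if, for all initial data, there is almost surely a regional minimum $K$ with $\operatorname{dist}(x_i,K)\to0$.

**LEMMA 1** *Under B1, in every run $f(x_i)\le\varphi_i$, the iterates stay in a fixed compact set, infinitely many iterations are blocked, $\tau_i\to0$, and $\varphi_i$ has a finite limit $\bar f$. If B2 holds with $\alpha>1$, and $p\ge2$, then $\|\nabla f(x_i)\|\le C\tau_i^{\alpha-1}$ at blocked iterations.*

*Proof:* The inequality $f(x_i)\le\varphi_i$ follows by induction. Let

$$\tilde\varphi_i=\varphi_i+\kappa'\tau_i^a,\qquad \kappa'=\kappa\mu^a/(1-\mu^a).\tag{2}$$

This sequence is non increasing and bounded below by $\min f$. It falls by $c\tau_i^p$ at each success, so each stepsize is used finitely often. This gives the first assertions. At a blocked point $f(x_i\pm\tau_ie_j)>f(x_i)-c\tau_i^p$, whence $|\partial_jf(x_i)|\le c\tau_i^{p-1}+L\tau_i^{\alpha-1}$. ∎

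### 2.1 The walk between blocked points

A *stage* consists of the iterations that share a stepsize $\tau$. Suppose the current bound is $\ell$. Let $\sigma=c\tau^p$, and let $\Lambda$ be the translate of $\tau\mathbb Z^n$ containing the current point. Points of $\Lambda$ at distance $\tau$ are *neighbours*, written $x\sim x'$. Define

$$V_t=\{x\in\Lambda:f(x)\le\ell-t\sigma\},\qquad t=-1,0,1,\dots$$

For bounded $\ell$ and $\tau$, B1 gives $|V_t|\le C\tau^{-n}$. From its position at time $t$, the algorithm moves to a uniformly chosen neighbour in $V_{t+1}$, and it is blocked if there is none. We call this process the *stage walk*.

Let $\deg_t(x)$ be the number of neighbours of $x$ in $V_t$. Let $A_tg(x)$ be the mean of $g$ over these neighbours, or $0$ if there are none. Put

$$\pi_t[g]=\sum_{x\in V_t}\deg_{t-1}(x)\,g(x).$$

**LEMMA 2** *Let $u_t,u_{t+1}:\Lambda\to[0,1]$ satisfy $u_t\ge A_{t+1}u_{t+1}$. Let $G\ge0$ be concave and non decreasing on $[0,1]$. Then*

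$$\pi_t[G(u_t)]-\pi_{t+1}[G(u_{t+1})]\ \ge\sum_{x\in V_t}\deg_{t+1}(x)\,\big[G(A_{t+1}u_{t+1})-A_{t+1}G(u_{t+1})\big](x),$$

*and every term of the sum is non negative.*

*Proof:* Counting pairs of neighbours gives $\pi_{t+1}[g]=\sum_{x\in V_t}\deg_{t+1}(x)A_{t+1}g(x)$. Now use $\deg_{t-1}\ge\deg_{t+1}$, the monotonicity and sign of $G$, and Jensen's inequality. ∎

We need three facts about simple random walk $S_t$ on $\mathbb Z^n$, started at $0$. Doob's inequality and the local central limit theorem [13, Chapter 2] give

$$\Pr\Big(\max_{t\le m}\|S_t\|\ge M\Big)\le m/M^2,\qquad \Pr(S_m=z)\le Cm^{-n/2}.\tag{3}$$

For the third, let $Q_M=2\mathbb Z^n\cap[-M,M]^n$ and $m=2M^2$. There are an integer $k_0\ge2$ and $\beta\in(0,1]$ such that, for all large integers $M$ and all $z,z'\in Q_M$,

$$\Pr\big(z+S_m=z',\ \|z+S_t\|_\infty<k_0M\text{ for all }t\le m\big)\ge\beta/|Q_M|.\tag{4}$$

Indeed, without the confinement the local limit theorem gives at least $M^{-n}/C$. By reflection and the same theorem, the paths that touch a face of the cube contribute at most $(Ce^{-k_0^2/C}+o(1))M^{-n}$.

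Let $\mathcal F_i$ be the history before iteration $i$, and define

$$P_i(\delta)=\Pr\big(f(x_j)\le\varphi_i-\delta\text{ for some }j\ge i\ \big|\ \mathcal F_i\big).$$

The update of $\varphi_i$ does not use the value $f(x_i)$, so we must first show that the gap between them closes.

**LEMMA 3** *Under B1, almost surely $f(x_i)\to\bar f$, and $P_i(\delta)\to0$ for every $\delta>0$.*

*Proof:* Fix $\delta>0$. Suppose the current point $x$ and bound $\ell$ satisfy $f(x)\le\ell-\delta$. We claim that, for small $\tau$, the stage walk makes $T=\lfloor\delta/(2\sigma)\rfloor$ further moves with probability bounded below in terms of $\delta$.

By uniform continuity there is $\rho=\rho(\delta)>0$ such that $f(z)\le\ell-\delta/2$ when $\|z-x\|_\infty\le\rho$. The lattice points of this cube belong to $V_T$. Put

$$M=\lfloor\rho/(k_0\tau)\rfloor,\qquad m=2M^2,\qquad Q=x+\tau Q_M .$$

Let $u_t(z)$ be the probability that the walk at $z$ at time $t$ reaches time $T$, with $u_t=1$ for $t\ge T$. Let $\bar u_t$ be its mean over $Q$. By (4),

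$$u_t\ge\beta\,\bar u_{t+m}\quad\text{on }Q.\tag{5}$$

Put $\lambda_j=(\beta/4)^j$ and $J=\lfloor4|V_0|/|Q|\rfloor+1$. The integer $J$ is bounded in terms of $\delta$.

Suppose that $\bar u_m<\lambda_J$. For $1\le j\le J$, let $t_j$ be the largest multiple of $m$ with $\bar u_{t_j}<\lambda_j$. Then $m\le t_J\le\dots\le t_1<T$. By (5), $u_{t_j}\ge\beta\lambda_j=4\lambda_{j+1}$ on $Q$. By Markov's inequality, $u_{t_j}\le2\lambda_j$ on at least half of $Q$. Points of $Q$ have weight $2n$ in $\pi_{t_j}$, so $H_t(\lambda)=\pi_t[\min(1,u_t/\lambda)]$ satisfies

$$H_{t_j}(4\lambda_{j+1})\ge H_{t_j}(4\lambda_j)+n|Q|/2 .$$

By Lemma 2, $H_t(\lambda)$ is non increasing in $t\le T$. Chaining these inequalities gives

$$H_{t_J}(4\lambda_{J+1})\ge Jn|Q|/2>2n|V_0|,$$

which is impossible. Hence $\bar u_m\ge\lambda_J$, and (5) gives $u_0(x)\ge\beta\lambda_J$. This proves the claim. For small $\tau$, those $T$ moves lower the bound by at least $\delta/4$.

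We now use the following fact [8, Section 4.6]: if uniformly bounded random variables $Y_i$ tend to $0$ almost surely, then so does $E[Y_i\mid\mathcal F_i]$. Let $Y_i$ indicate that $\varphi_j\le\varphi_i-\delta/4$ for some $j\ge i$. By Lemma 1, $Y_i\to0$. The claim then implies that almost surely $\varphi_i-f(x_i)<\delta$ for all large $i$. Taking all rational $\delta$ gives $f(x_i)\to\bar f$.

Consequently the indicator of the event defining $P_i(\delta)$ tends to $0$, and the same fact gives $P_i(\delta)\to0$. Rational values of $\delta$ suffice, by monotonicity. ∎

### 2.2 Convergence to a regional minimum

The next lemma is the main estimate. Its lower bound does not deteriorate as the passage to lower values becomes narrow.

**LEMMA 4** *Assume B1, B2, B3($\nu$), $a<\alpha$ and $p\ge p_\nu$. For each $\delta>0$ there are $q,\tau_0>0$ with the following property. Let iteration $i$ be blocked, with $\tau=\mu\tau_i\le\tau_0$, and put $s=\kappa\tau^a$. If the component of $\{f<\varphi_i+s/4\}$ containing $x_i$ has a point $z$ with $f(z)\le\varphi_i-2\delta$, then $P_i(\delta)\ge q$.*

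*Proof:* Write $y=x_i$, $\psi=\varphi_i$ and

$$\Lambda=y+\tau\mathbb Z^n,\qquad W=\{f\le\psi+s/2\},\qquad Z=\{f\le\psi-\delta\}.$$

Throughout the proof $\tau$ is small.

*Step 1: a tube.* Let $r$ be the largest multiple of $2\tau$ not exceeding $c_1s^{1/\alpha}$, where $c_1>0$ is a small constant. Put $\rho=3\sqrt n\,r$. Since $a<\alpha$, we have $r/\tau\to\infty$.

Take the path from $y$ to $z$ given by B3. We claim that within distance $\rho$ of it there is a path $\Gamma$, from $y$ to a point $z'$ with $\|z'-z\|\le\rho$, such that $\Gamma^\rho\subset W$.

If $\alpha\le1$, the original path will do, since $L\rho^\alpha\le s/4$ for small $c_1$. If $\alpha>1$, apply to it the continuous map

$$x\mapsto x'=x-\rho\,\nabla f(x)/\max(\|\nabla f(x)\|,\rho^{\alpha-1}).$$

For $\|h\|\le\rho$ we have $\nabla f(x)^T(x'+h-x)\le\rho^\alpha$, so $f(x'+h)\le f(x)+C\rho^\alpha$. Prefix the segment from $y$ to $y'$. By the gradient bound in Lemma 1, $f\le\psi+C\rho^\alpha$ within distance $2\rho$ of $y$. The claim follows for small $c_1$. By continuity, the ball of radius $\rho$ about $z'$ lies in $Z$.

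Consider the closed cubes of side $r$ centred at the points of $y+r\mathbb Z^n$. At most $Cr^{-\nu}$ of them meet $\Gamma$, and these are connected through common faces. Choose a self avoiding chain of their centres, from $y$ to the centre of a cube containing $z'$. Divide it into steps of length $2\tau$. There are at most $N=Cr^{1-\nu}/\tau$ steps; call their midpoints $w_l$.

Let $Q=\{h\in\tau\mathbb Z^n:\|h\|_\infty\le r\}$. The construction has three properties:

- For $h\in Q$, each point $w_l+h$ and all its neighbours lie in $W$.
- For $h\in Q$, the chain translated by $h$ ends in $Z$.
- A given lattice point equals $w_l+h$ for at most $Cr/\tau$ pairs $(l,h)$.

*Step 2: an energy bound.* Let $u(\ell,x)$ be the probability that the stage walk started at $x$ with bound $\ell$ visits $Z$, time $0$ included. For a constant $\lambda\ge1$ to be chosen, put

$$G(u)=\log\big(1+(e^\lambda-1)u\big),\qquad v=\lambda-G(u).$$

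Then $0\le v\le\lambda$, and $v=0$ on $Z$. The constants $C$ below do not depend on $\lambda$.

Let $\omega(\ell,x)$ be the maximum minus the minimum of $v(\ell,\cdot)$ over the $2n$ neighbours of $x$, and put $\vartheta(\xi)=\min(\xi,\xi^2)$. Let $g_1,\dots,g_{2n}$ be the values of $G(u(\ell,\cdot))$ at these neighbours, with mean $\bar g$. Some $g_k-\bar g$ is at least $\xi=\omega/(2n)$. Since $e^G$ is affine, the gap in Jensen's inequality at $x$ is

$$\log\Big(\frac1{2n}\sum_ke^{g_k-\bar g}\Big)\ge\log\Big(1+\frac{e^\xi-1-\xi}{2n}\Big)\ge\frac{\vartheta(\omega)}C.\tag{6}$$

Let $\mathcal E(\ell)$ be the sum of $\vartheta(\omega(\ell,x))$ over the lattice points $x$ that lie in $W$ together with all their neighbours.

Fix $\ell\in(\psi+s,\psi+s+\sigma]$. The functions $u_t=u(\ell-t\sigma,\cdot)$ satisfy the hypothesis of Lemma 2. Summing that lemma over $t$ and using (6), we get

$$\sum_{t\ge1:\ \ell-t\sigma\ge\psi+s/2}\mathcal E(\ell-t\sigma)\le C\pi_0[G(u_0)]\le C\lambda\tau^{-n}.$$

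Integration over this range of $\ell$ gives

$$\int_{\psi+s/2}^{\psi+s}\mathcal E(\ell)\,d\ell\le C\lambda\sigma\tau^{-n}.\tag{7}$$

*Step 3: summing along the tube.* For $\xi\ge0$ and $0<\varepsilon\le1$ we have $\xi\le\varepsilon+\vartheta(\xi)/\varepsilon$. Take $\varepsilon=\sqrt\lambda/N$, which is at most $1$ for small $\tau$. Since $v$ vanishes at the end of each translated chain,

$$v(\ell,y+h)\le\sum_l\omega(\ell,w_l+h)\le\sqrt\lambda+\frac N{\sqrt\lambda}\sum_l\vartheta\big(\omega(\ell,w_l+h)\big).$$

The mean of the last sum over $h\in Q$ is at most $C(\tau/r)^{n-1}\mathcal E(\ell)$. By (7),

$$\frac1{s|Q|}\int_{\psi+s/2}^{\psi+s}\sum_{h\in Q}v(\ell,y+h)\,d\ell\le\sqrt\lambda\Big(1+\frac{C\sigma}{\tau^2s\,r^{n+\nu-2}}\Big)\le C\sqrt\lambda.\tag{8}$$

The last inequality holds because the fraction is of order $\tau^{p-p_\nu}$.

*Step 4: the start of the stage.* Condition on $\theta\ge3/4$, an event of probability $1/4$. The new bound $\ell$ is then uniform on $[\psi+3s/4,\psi+s]$.

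Let $m=\lfloor(r/\tau)^2/16\rfloor$. As $\alpha\le2<p$, we have $m\sigma\le Cs^{2/\alpha}\tau^{p-2}\le s/4$. Hence $W\cap\Lambda\subset V_m$. We may therefore couple the stage walk with $y+\tau S_t$, where $S$ is independent of $\ell$, so that they agree up to time $m$ on the event

$$F=\{\|\tau S_t\|<r\text{ for all }t\le m\}.$$

By (3) and (8),

$$\Pr(F)\ge15/16,\qquad E\big[v(\ell-m\sigma,y+\tau S_m)\,1_F\big]\le C\sqrt\lambda .$$

Fix $\lambda$ so large that $2C/\sqrt\lambda\le7/16$. By Markov's inequality, with probability at least $1/2$ the event $F$ occurs and $v\le\lambda/2$ at time $m$. The latter inequality means $u\ge1/(1+e^{\lambda/2})$. The lemma follows with $q=1/(8+8e^{\lambda/2})$. ∎

**THEOREM 5** *Assume B1, B2 and B3($\nu$). If $a<\alpha$ and $p\ge p_\nu$, the algorithm is reliable on $f$.*

*Proof:* The iterates are bounded and their steps tend to $0$, so their accumulation points form a connected set. It lies in one component $K$ of $\{f\le\bar f\}$, and $\operatorname{dist}(x_i,K)\to0$. It remains to show that $f\equiv\bar f$ on $K$.

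Let $\theta_k$ be the number drawn at the $k$-th blocked iteration. Almost surely,

$$\sum_{j\ge0}\theta_{k+j}\,\mu^{aj}\le1/8\quad\text{for infinitely many }k.\tag{9}$$

To see this, choose $N$ with $\sum_{j\ge N}\mu^{aj}\le1/16$. By independence, infinitely many blocks of $N$ consecutive draws have all their entries below $1/(16N)$.

Take a run in which (9) and the conclusions of Lemma 3 hold. Suppose that $f(z)\le\bar f-3\delta$ for some $z\in K$ and $\delta>0$. Let $i$ be the blocked iteration corresponding to a large $k$ in (9), and put $\tau=\mu\tau_i$ and $s=\kappa\tau^a$.

All later bounds, and their limit $\bar f$, are at most $\varphi_i+s/8$. By B2, on a segment of length at most $\tau$ the function exceeds the larger of its endpoint values by at most $L\tau^\alpha=o(s)$. Thus both $K$ and the closure of the polygon through $x_i,x_{i+1},\dots$ lie in $\{f<\varphi_i+s/4\}$.

These two sets are connected and they meet, so $x_i$ and $z$ belong to the same component. Moreover $f(z)\le\varphi_i-2\delta$ for large $i$. Lemma 4 now gives $P_i(\delta)\ge q$ infinitely often, contrary to Lemma 3. ∎

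**REMARK 6** *Let $\bar x$ belong to a regional minimum $K$. Every path from $\bar x$ in $\{f\le f(\bar x)\}$ stays in $K$, so there is no descent direction or descent curve at $\bar x$. Hence:*

- *$\nabla f(\bar x)=0$ if $f$ is differentiable at $\bar x$.*
- *$\nabla^2f(\bar x)$ is positive semidefinite if $f$ is twice differentiable at $\bar x$.*
- *$\bar x$ is Clarke stationary if $f$ is Lipschitz near $\bar x$.*
- *$\bar x$ is a local minimizer if $\{f\le f(\bar x)\}$ has finitely many components, since some neighbourhood of $\bar x$ then meets no other component. Under B1 this covers semialgebraic, real analytic and convex functions.*

### 2.3 Necessity of the conditions

Our examples join a plateau to a pit by a thin passage, in the spirit of the lollipop graphs of random walk theory. The first lemma will bound the probability of crossing the passage.

**LEMMA 7** *Let $g_t:\Lambda\to[0,1]$, $0\le t\le T$, satisfy $g_t=A_{t+1}g_{t+1}$ wherever $\deg_{t+1}>0$, for $t<T$. Let $\chi:V_{-1}\to[0,\infty)$ differ by at most $1$ between neighbours. Put $\eta=e^{-\chi}$ and*

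$$I_t=\sum_{x\in V_t}\ \sum_{x'\in V_{t-1},\,x'\sim x}\eta(x)\eta(x')\,g_t(x)^2,\qquad \mathcal D=\sum_{x,x'\in V_{-1},\ x\sim x'}(\chi(x)-\chi(x'))^2 .$$

*Then $I_0\le I_T+4n|V_{-1}\setminus V_T|+CT\mathcal D$.*

*Proof:* Fix $x\in V_t$ and let $x'$ range over its neighbours in $V_{t+1}$. The numbers $\xi(x')=g_{t+1}(x')-g_t(x)$ have sum zero. Therefore

$$\begin{aligned}\sum_{x'}\eta(x)\eta(x')\big(g_{t+1}(x')^2-g_t(x)^2\big)&=\eta(x)\sum_{x'}\Big(\eta(x')\xi(x')^2+2g_t(x)\big(\eta(x')-\eta(x)\big)\xi(x')\Big)\\&\ge-\eta(x)\sum_{x'}\frac{(\eta(x')-\eta(x))^2}{\eta(x')}\\&\ge-C\sum_{x'}(\chi(x)-\chi(x'))^2 .\end{aligned}$$

Sum over $x$. The terms containing $g_{t+1}^2$ add up to $I_{t+1}$. Those containing $g_t^2$ are the terms of $I_t$, except for the ones with $x'\in V_{t-1}\setminus V_{t+1}$. Hence

$$I_t\le I_{t+1}+2n|V_{t-1}\setminus V_{t+1}|+C\mathcal D .$$

Summing over $t$ completes the proof. ∎

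**LEMMA 8** *Let $1\le\nu<n$. There is a compact connected set $K=K_0\cup\Gamma\cup K_1$, where $K_0=[-1,0]^n$ and $K_1=[t_*,t_*+1]^n$ with $t_*>0$, such that for all small $r$:*

1. *The volume of $\Gamma^r$ is at most $Cr^{n-\nu}$.*
2. *If $\tau\le r$, every lattice path in $K^r$ from $K_0^r$ to $K_1^r$ has at least $r^{1-\nu}/(C\tau)$ steps.*

*For $\nu=1$, the set $\Gamma$ is a segment, and no such path exists if $r=\tau/4$.*

*Proof:* For $\nu=1$ take $t_*=1$ and the diagonal of $[0,1]^n$. Properties 1 and 2 are clear. A lattice step has a component of length at least $\tau/\sqrt2$ orthogonal to the diagonal. Two neighbours therefore cannot both be within $\tau/4$ of it, which gives the last assertion.

Now let $\nu>1$. Put

$$m_j=2\lceil2^{j\nu/n}\rceil,\qquad t_1=0,\qquad t_{j+1}=t_j+2^{-j}m_j,\qquad t_*=\lim t_j<\infty .$$

The grid of spacing $2^{-j}$ in $[t_j,t_{j+1}]^n$ has an odd number of points on each side. So the usual zigzag path $\Gamma_j$, which visits each grid point once, runs from the lowest corner to the opposite one. Its length is of order $2^{j(\nu-1)}$. Let $\Gamma$ be the closure of $\bigcup_j\Gamma_j$.

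Given $r$, choose $j$ with $20r<2^{-j}\le40r$. The $r$-neighbourhoods of the $\Gamma_l$ with $l<j$ have total volume at most $Cr^{n-1}2^{j(\nu-1)}$. The other $\Gamma_l$ lie in a cube of side $Cr^{1-\nu/n}$. This proves property 1.

Define a function on $K$ as arclength on $\Gamma_j$, extended by its end values to the parts of $K$ before and after $\Gamma_j$. Between points of $K$ at distance less than $2^{-j}$, it changes by at most their $\ell^1$ distance. This is because disjoint grid edges are at least $2^{-j}$ apart, points before $\Gamma_j$ have all coordinates at most $t_j$, and points after it have all coordinates at least $t_{j+1}$.

Sample the lattice path every $\lfloor r/\tau\rfloor$ steps and at its end. Replace each sample by a point of $K$ within distance $r$, the first in $K_0$ and the last in $K_1$. Consecutive points are within $3r$ of each other, so the arclength function changes by at most $Cr$ between them. Its total change is of order $r^{1-\nu}$. At least $r^{-\nu}/C$ samples are needed, which proves property 2. ∎

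We can now state the main result.

**THEOREM 9 (EXACT THRESHOLDS)** *Let $n\ge2$ and $0<\alpha\le2$, and fix the parameters of Table 1.*

*(i) The algorithm is reliable on every $f$ satisfying B1 and B2 if and only if*

$$a<\alpha\quad\text{and}\quad p\ge2+a+2(n-1)a/\alpha .$$

*(ii) Let $\alpha$ be rational. The algorithm is reliable on every semialgebraic $f$ satisfying B1 and B2 if and only if*

$$a<\alpha\quad\text{and}\quad p\ge2+a+(n-1)a/\alpha .$$

*In that case, for each such $f$, almost surely all accumulation points are local minimizers.*

*Proof:* Sufficiency is Theorem 5 with $\nu=n$ or $\nu=1$, together with Remark 6. Suppose now that the stated conditions fail, and put $b=\min(a,p)$. We distinguish two cases.

- *Case A: $b\ge\alpha$.* Take $\nu=1$.
- *Case B: $b<\alpha$.* Take $\nu=1$ for (ii), and $\nu<n$ close to $n$ for (i), so that

$$p<2+b+(n+\nu-2)b/\alpha.\tag{10}$$

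Inequality (10) is immediate if $b=p$. If $b=a$, it follows from the failure of the condition on $p$.

*The function.* Take $K$ from Lemma 8. Let $\Delta$ be a regularized distance to $K$: a function comparable to $\operatorname{dist}(\cdot,K)$ such that, off $K$, $\|\nabla\Delta\|\le C$ and $\nabla\Delta$ has local Lipschitz constant at most $C/\Delta$. Such a function exists for every closed set [15, Chapter VI, Theorem 2].

For $\nu=1$ we use instead $\Delta=(\delta_1^{-2}+\delta_2^{-2}+\delta_3^{-2})^{-1/2}$, extended by $0$ on $K$, where the $\delta_j$ are the distances to the convex sets $K_0,\Gamma,K_1$. This function is semialgebraic. It obeys the same bounds by the chain rule, because $\|\nabla\delta_j\|=1$ and $\nabla\delta_j$ has local Lipschitz constant at most $C/\delta_j$.

Let $z$ be the centre of $K_1$ and let $M$ be a large constant. Define

$$f(x)=M\Delta(x)^\alpha-\max\big(0,\tfrac1{16}-\|x-z\|^2\big)^2 .$$

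B1 holds, and so does B2 when $\alpha\le1$, since $\Delta$ is Lipschitz. For $\alpha>1$, the gradient of $\Delta^\alpha$ is bounded by $C\Delta^{\alpha-1}$ and has local Lipschitz constant $C\Delta^{\alpha-2}$. Use the second bound for increments shorter than half the distance to $K$, and the first for longer ones. This shows that the gradient is $(\alpha-1)$-Hölder, so B2 holds again. In (ii), $f$ is semialgebraic.

The set $\{f\le0\}=K$ is connected, $f=0$ on $K_0$, and $f(z)<0$. Hence no regional minimum meets $K_0$. We show that, for suitable initial data, all blocked points lie in $K_0$ with positive probability.

*The stages.* Take $x_1\in K_0$, $\varphi_1=0$ and $\tau_1$ small. Condition on the sequence $\theta_1,\theta_2,\dots$. The constants below do not depend on this sequence, on $x_1$, or on $\tau_1$.

Stage $k\ge0$ has $\tau=\mu^k\tau_1$ and $\sigma=c\tau^p$. Define

$$\ell_0=0,\qquad T_k=\lfloor\ell_k/\sigma\rfloor,\qquad\ell_{k+1}=\ell_k-T_k\sigma+\theta_{k+1}\kappa(\mu\tau)^a .$$

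Then $\ell_k\ge0$, $\ell_k+\sigma\le C\tau^b$ and $T_k\le C\tau^{b-p}$, with $C$ independent of $M$.

Call a point *inner* if it lies in $K_0$ together with all its neighbours. Call stage $k$, started with bound $\ell_k$, *regular* if the walk makes $T_k$ moves and is then at an inner point. Such a point is blocked, because the bound is then below $\sigma$. So the next stage starts in $K_0$ with bound $\ell_{k+1}$.

Fix $N$. For $x\in K_0$, let $F_k(x)$ be the probability that a run entering stage $k$ at $x$, with bound $\ell_k$, meets an irregular stage before stage $N$. Thus $F_N=0$. We claim that for some $\gamma>0$,

$$\int_{K_0}F_k^2\le\int_{K_0}F_{k+1}^2+C\tau^\gamma.\tag{11}$$

*Proof of (11).* Fix a lattice $\Lambda$ and write $T=T_k$. We have

$$K\cap\Lambda\subset V_T\subset V_{-1}\subset K^r .$$

In Case A this holds with $r=\tau/4$, provided $M$ is large. In Case B it holds with $r=C\tau^{b/\alpha}\ge\tau$.

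In Case B, let $R=r^{1-\nu}/(C\tau)$ be the bound in Lemma 8. Let $D(x)$ be the number of lattice steps needed to reach $K_0^r$ from $x$ within $V_{-1}$, possibly infinite. Put

$$\chi=\log(1/\tau)\min(1,D/R).$$

Then $\eta=1$ on $K_0^r$ and $\eta=\tau$ on $K_1^r$. If two neighbours have different values of $\chi$, one of them lies in $\Gamma^r$, and the difference is at most $\log(1/\tau)/R\le1$. By Lemma 8 and (10),

$$\tau^nT\mathcal D\le C\tau^{b-p}\,r^{n-\nu}\,\tau^2r^{2\nu-2}\log^2(1/\tau)\le C\tau^\gamma$$

for small $\gamma>0$.

In Case A, let $\chi=0$ at the points connected to $K_0^r$ within $V_{-1}$, and $\chi=\log(1/\tau)$ elsewhere. By Lemma 8, $\eta$ has the same values as before on $K_0^r$ and $K_1^r$, and now $\mathcal D=0$.

Let $g_t(x)$ be the probability of meeting an irregular stage before stage $N$, starting from $x$ at time $t$ of stage $k$. It satisfies the hypothesis of Lemma 7. Moreover $g_0=F_k$ on $K_0$, and $g_T=F_{k+1}$ at inner points.

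The lattice points in $\Gamma^r$, or within $r+\tau$ of the boundary of either cube, number at most $C(r+r^{n-\nu})\tau^{-n}$. They include all of $V_{-1}\setminus V_T$. Every other point of $V_{-1}$ is inner or has $\eta=\tau$. After decreasing $\gamma$ if necessary, we obtain $|V_{-1}\setminus V_T|\le C\tau^{\gamma-n}$ and

$$I_0\ge2n\sum_{K_0\cap\Lambda}F_k^2-C\tau^{\gamma-n},\qquad I_T\le2n\sum_{K_0\cap\Lambda}F_{k+1}^2+C\tau^{\gamma-n}.$$

Apply Lemma 7 and integrate over the lattices $\Lambda=h+\tau\mathbb Z^n$, $h\in[0,\tau)^n$. This proves (11).

*Conclusion.* Summing (11) over $k$ gives $\int_{K_0}F_0^2\le C\tau_1^\gamma$, so $\int_{K_0}F_0\le C\tau_1^{\gamma/2}$. Let $N\to\infty$ and average over the $\theta_k$. For some $x_1\in K_0$, all stages are then regular with probability at least $1-C\tau_1^{\gamma/2}$, which is positive for small $\tau_1$. Such a run has an accumulation point in $K_0$, so the algorithm is not reliable on $f$. ∎

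## 3. Implementation and scope

The following remarks complement Table 1 and Theorem 9.

**REMARK 10** *In terms of the bounds (2), the acceptance test is (1) with $\tilde\varphi_i$ in place of $\varphi_i$ and $\phi(\tau)=c\tau^p+\kappa'\tau^a$. These bounds never increase, and they fall by $c\tau_i^p$ at every success. They therefore satisfy assumption A5 of [9]. If $1<a<\alpha$, then also $\phi(\tau)=o(\tau)$. For example, when $\nabla f$ is locally Lipschitz, the choice $a=3/2$, $p=2+3n/2$ gives an instance of the MLS of [9] to which Theorem 9(i) applies.*

**REMARK 11** *The paper [9] assumes bounded iterates rather than B1. Suppose that only B2 and the conditions of Theorem 9(i) hold. Using a smooth cutoff, replace $f$ by a function that equals $f$ on the ball of radius $N$ and $\|x\|^2$ far away. This function satisfies B1 and B2, and the two runs agree while their trial points stay in the ball. Taking all integers $N$ shows that, almost surely on the event that the iterates are bounded, the first three conclusions of Remark 6 hold at every accumulation point.*

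**REMARK 12** *Every $p>2$ is admissible, in any dimension, once $a$ is small enough. Under B1 and B2 with $\alpha=2$, the proof of Lemma 1 gives $\|\nabla f(x_i)\|\le\sqrt n(c+L)\tau_i$ at blocked points with $\tau_i\le1$. At most $(\tilde\varphi_1-\min f)/(c\tau^p)$ successes have stepsize at least $\tau$. Every run therefore finds a point with $\|\nabla f\|\le\epsilon$ in $O(n^{1+p/2}\epsilon^{-p})$ evaluations. The exponents can thus be taken arbitrarily close to those in the bound $O(n^2\epsilon^{-2})$ for monotone direct search [16], although the constant grows as $a\downarrow0$.*

Theorem 9 is asymptotic. The probabilities in Lemmas 3 and 4 can be very small in high dimension, and we report no numerical tests. For a general Hölder function, a point of a regional minimum need not be a local minimizer. Finally, necessity is proved for convergence to regional minima. We do not know whether a smaller $p$ suffices for semialgebraic functions if one asks only for local minimizers.
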